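# Gradient Descent with Spare Neurons Learns Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maennel, Bousquet and Gelly [2018] modelled training from small initialization by a ReLU network that grows one neuron at a time. They asked whether such a network, trained to zero error without regularization, approximates smooth functions as linear interpolation does. They speculated that it might, because Gradient Descent could be economical with the path norm.

We prove both properties when "training until convergence" between additions is given a positive tolerance $\delta$. On every data set the greedily grown network converges to an interpolant. For polynomially separated inputs and $\delta=1/\log K$, its path norm is within a polylogarithmic factor of the minimum, however small the new neurons are. From $K$ random samples of a function with bounded second derivatives in dimension $d$, its typical error is $K^{-2/d}$ up to logarithms, which is the rate of linear interpolation. At zero tolerance the bound on the path norm is false. We obtain the same conclusions for a static network of any width in which some neurons keep their directions, even from stretched-exponentially small initialization.

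## 1 Introduction

A large neural network can fit random labels, yet the same training procedure predicts well on ordinary data [Zhang et al., 2017]. For regression with both layers trained from small weights, and with neither a penalty nor early stopping, this has been explained only for special data.

Maennel et al. [2018] observed that small neurons first align with a few extremal directions and then become relevant one after another. This led them to a growth process: add a tiny neuron in the direction best correlated with the residual, train all weights to convergence, and repeat. Their concluding question was whether the resulting interpolant approximates a target with bounded second derivatives. Their tentative reason was that training should add little to the path norm $\sum_i|a_i||w_i|$.

We make one change to this process. A neuron is added as soon as the relative speed of the network falls to $\delta$ times the relative speed at which the new neuron would grow. The original process is the case $\delta=0$. For $\delta>0$ we show:

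i) The process fits arbitrary labels, and its path norm stays within an explicit factor of the minimum.

ii) It learns Hölder functions of every order up to $(d+3)/2$ at the optimal rate, up to logarithms, when $\delta=1/\log K$. It still learns them when $\delta$ tends to zero like a small power of $K$.

iii) The factor $1/\delta$ in the norm bound is necessary.

The mechanism is that each halving of the loss has a controlled cost in path norm. While training has not stalled, the loss falls quickly compared with the growth of the weights. Once it has stalled, the residual is almost orthogonal to the network, and a new neuron is an efficient step. A second result dispenses with the stall test and lets Gradient Descent grow the spare neurons itself.

**Related work:** Boursier and Flammarion [2025a] made early alignment quantitative and showed that it can prevent an arbitrarily wide network from fitting three points. So some supply of spare neurons is needed. Complete trajectories are known for special data, such as orthogonal inputs [Boursier et al., 2022; Town et al., 2026] and a linear target with a margin condition [Boursier and Flammarion, 2025b]. In general the limit is not a norm minimizer [Vardi and Shamir, 2021; Chistikov et al., 2023]. Kunin et al. [2025] and Kumar and Haupt [2025] develop growth models close to the one studied here. We know of no generalization theorem for the interpolants these models produce.

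Greedy constructions of networks have a long history [Jones, 1992; Barron et al., 2008; Bach, 2017]. Their statistical guarantees constrain the norm or limit the number of neurons, and we do neither. Lemma 2 adapts the analysis of the orthogonal greedy algorithm by DeVore and Temlyakov [1996]. Theorem 2 uses the exponential formula familiar from diagonal linear networks [Woodworth et al., 2020], where all features are fixed. The new point in both cases is that any number of freely moving neurons can be controlled as well.

## 2 General set up

The training inputs $x_1,\dots,x_K$, with $K\ge2$, are distinct points of the unit ball $\mathbb B\subset\mathbb R^d$. The label vector is $y\ne0$. We include biases by setting $\bar x=(x,1)/\sqrt2$, so that $|\bar x|\le1$. With $\rho(t)=\max(0,t)$, the network is

$$f(x)=\sum_i a_i\,\rho(\langle w_i,\bar x\rangle),\qquad \theta=(a_i,w_i)_i .$$

On vectors indexed by the sample we use $\langle p,p'\rangle=\frac1K\sum_kp_kp'_k$ and its norm $\|\cdot\|$. Put $\phi_w=(\rho(\langle w,\bar x_k\rangle))_k$. The residual is $r=(y_k-f(x_k))_k$ and the loss is $L=\frac12\|r\|^2$.

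Continuous Gradient Descent means any absolutely continuous solution of

$$\dot a_i=\langle r,\phi_{w_i}\rangle,\qquad \dot w_i=\frac{a_i}K\sum_k\beta_{ik}r_k\bar x_k. \tag{1}$$

Here $\beta_{ik}=\rho'(\langle w_i,\bar x_k\rangle)$, and any value in $[0,1]$ is allowed at a kink. Let $V(\theta)$ be the set of possible right-hand sides. It is convex and compact, and $V$ is locally bounded with closed graph, so solutions exist locally. Our results hold for all solutions.

Since $a_i\dot a_i=\langle w_i,\dot w_i\rangle=a_i\langle r,\phi_{w_i}\rangle$, the condition $|a_i|=|w_i|$ is preserved. All our neurons start with this condition. The path norm is then $M:=\sum_i|a_i||w_i|=\frac12|\theta|^2$, and

$$\langle\theta,\zeta\rangle=2\langle r,f\rangle\ \text{ for all }\zeta\in V(\theta),\qquad \dot M=2\langle r,f\rangle,\qquad \dot L=-|\dot\theta|^2 . \tag{2}$$

The last identity is the chain rule. It holds at almost every time, because an absolutely continuous function has derivative zero almost everywhere on its zero set. It gives $|\theta(t)-\theta(0)|^2\le tL(0)$, so solutions exist for all times.

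## 3 A first observation

Exact convergence can be wasteful. Take $d=2$ and $0<e\le1$, with inputs $(1,0),(0,e),(-1,0)$ and labels $1,2,1$. The function $2-|x^{(1)}|$ fits these data with path norm $4\sqrt2$.

The first neuron of the growth process is active on all three points. If we wait long enough, it fits them alone, as $\rho(1+x^{(2)}/e)$. This costs more than $\sqrt2/e$. The proof is in Section 8.4.

So the process with $\delta=0$ can exceed the minimal path norm by any factor, even on three well separated points. The neuron uses a direction in which progress is slow, although a second neuron would help much more. The stall test below makes exactly this comparison.

## 4 Main results

### 4.1 Definitions

**Definition** $\mathcal F_M$, $B$, economical interpolants

Let $\mathcal F_M$ be the uniform closure on $\mathbb B$ of the networks, of any width, with path norm at most $M$. Let $B$ be the least $M$ for which $\mathcal F_M$ contains an interpolant of the data. An interpolant is *$A$-economical* if it belongs to $\mathcal F_{AB}$.

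**Definition** $\gamma$, $\Lambda$

For $r\in\mathbb R^K$ put $\gamma(r)=\max_{|u|=1}|\langle r,\phi_u\rangle|$. Let $\Lambda$ be the least constant with $\|r\|\le\Lambda\gamma(r)$ for all $r$. Then

$$\langle r,y\rangle\le B\gamma(r),\qquad \gamma(r)\le\|r\|\le\Lambda\gamma(r). \tag{3}$$

In particular $\|y\|\le B$. Lemma 4 shows that $\Lambda\le13\sqrt d\,K^2/\min_{j\ne k}|x_j-x_k|$.

**Definition** Growing network with tolerance $\delta$

Fix $0<\delta\le\frac12$ and a nondecreasing function $\mu$ with $0<\mu(t)\le t$ for $0<t\le\|y\|$. Put $v(\theta)=\min_{\zeta\in V(\theta)}|\zeta|$. The network is *stalled* if

$$v(\theta)\le\delta\,|\theta|\,\gamma(r). \tag{4}$$

Start with the empty network, which is stalled. While $r\ne0$, repeat:

- Choose a unit vector $u$ and a sign $\tau$ with $\tau\langle r,\phi_u\rangle=\gamma(r)$. Add the neuron $w=\sqrt m\,u$, $a=\tau\sqrt m$, where $m=\mu(\gamma(r))$.
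- Run continuous Gradient Descent on all weights until the network first stalls.

The function $v$ is lower semicontinuous, so (4) holds at the end of every finite training phase. A phase may have length zero or last forever, and infinitely many neurons may be added.

The choice of $u$ is the greedy rule 2′ of Maennel et al. [2018]. Their initialization corresponds to $\mu(t)=\lambda^2t^2$ with $\lambda$ small. A tiny neuron in direction $u$ grows at relative speed $\gamma(r)$, which explains the form of (4).

**Definition** Anchored network

This is a static network of any finite width in which some neurons are *anchored*. For these we write $w=bu$, keep the unit vector $u$ fixed, and train $a$ and $b$. All other neurons follow (1). We require:

- For each sign of $a$, the anchored directions form a $1/(2\Lambda)$-net of the unit sphere.
- Anchored neurons start with $|a|=b\ge\lambda$ for some $0<\lambda\le1$.
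- The initial path norm of the whole network is at most $B$.

### 4.2 Theorems

**Theorem 1:**
For all labels, the growing network converges uniformly on $\mathbb B$ to an interpolant. Throughout the process,

$$M\le\bar M:=\frac2\delta\,\Lambda^{2\delta}\sqrt{1+\log\Lambda}\;B .$$

If $\mu(t)=\lambda^2t$ with $\lambda\le1$, then after $n$ additions

$$L\le\min\Big\{\frac{(B+\delta\bar M)^2}{2\lambda^2n},\ \ \frac{\|y\|^2}2e^{-\lambda^2n/\Lambda^2}\Big\}.$$

For every $\delta\le\frac17$ there are three labelled inputs in $\mathbb R^2$, at mutual distances at least 1, on which the final path norm is at least $B/(28\delta)$.

The bound $\bar M$ does not depend on $\mu$, so it survives the limit of infinitesimal initialization. The search for $u$ may also be restricted to a $1/(2\Lambda)$-net, with $\gamma$ computed over that net. The upper bounds then hold with $2B$ and $2\Lambda$ in place of $B$ and $\Lambda$.

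**Theorem 2:**
For all labels, an anchored network converges to an interpolant. At all times,

$$M\le4B\log(4B/\lambda^2).$$

The next two theorems say what an economical interpolant learns. The inputs are now independent samples from a distribution $P$ on $\mathbb B$. We write $C^s$ for the Hölder class. For integer $s$ we only require the derivatives of order $s-1$ to be Lipschitz, so $s=2$ covers bounded second derivatives.

**Theorem 3:**
Let $P$ have a density bounded by $\bar p$. Let $\|f^*\|_{C^s(\mathbb R^d)}\le1$ with $0<s\le(d+3)/2$. Fix $A\ge1$, $\sigma\in[0,1]$ and $\eta\in(0,1)$. There is $C=C(d,s,\bar p,\eta)$ such that for $K\ge C$ the following holds with probability at least $1-\eta$.

We have $\Lambda\le K^6$. For all labels with $|y_k-f^*(x_k)|\le\sigma$, every $A$-economical interpolant $f$ satisfies

$$P\big(|f-f^*|>\sigma+t\varepsilon\big)\le t^{-2d/(d+3)}\quad\text{for all }t>0,\qquad \varepsilon:=CA(\log K)^5\big(K^{-s/d}+\sigma\big). \tag{5}$$

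If $\sigma=0$, then also

$$\int(f-f^*)^2\,dP\le CA^2(\log K)^7K^{-(2s-3)/d}. \tag{6}$$

**Theorem 4:**
Let $P$ be arbitrary, $f^*\in\mathcal F_{B^*}$ and $y_k=f^*(x_k)$. Fix $A\ge1$. With probability at least $1-\eta$, every $A$-economical interpolant satisfies

$$\int(f-f^*)^2\,dP\le C\,(AB^*)^2\,\frac{d\log^2(K/\eta)}K,$$

where $C$ is an absolute constant.

**Corollary:**
In the setting of Theorem 3, the bounds (5) and (6) hold for

- the limit of the growing network with $\delta\le1/\log K$, with $A=O(\sqrt{\log K}/\delta)$;
- the limit of an anchored network, with $A=O(\log(K/\lambda))$.

To see this, insert $\Lambda\le K^6$ into Theorem 1, and the polynomial bound on $B$ from Lemma 6 into Theorem 2.

## 5 ReLU Networks and Linear Interpolations

Suppose $f^*$ has bounded second derivatives and the labels have errors at most $\sigma$. On a triangulation of mesh size $K^{-1/d}$, linear interpolation has error $O(K^{-2/d}+\sigma)$.

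By (5), the growing network with $\delta=1/\log K$ has the same error, up to logarithms, on any fixed fraction of the inputs short of all of them. For $d\ge4$ the tail in (5) is integrable, so this also bounds the mean absolute error. By (6), the mean squared error for exact labels tends to zero in every dimension. The analogy proposed by Maennel et al. [2018] therefore covers both accuracy and sensitivity to label errors.

The network also adapts to smoothness without being told $s$. For $2<s\le(d+3)/2$ its rate is better than that of linear interpolation. The exponent $s/d$ is optimal for uniform $P$, by the standard argument of placing bumps of unknown sign and height $cK^{-s/d}$ in grid cells that contain no sample.

There is room to approach the idealized process. For $s=2$ and exact labels, the error tends to zero in probability whenever $K^{-c}\le\delta\le1/\log K$ with $c<2/d$. For anchored networks it does so whenever $\lambda\ge\exp(-K^c)$.

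## 6 Relation to Learning Theory

Both procedures fit every labelling, so the set of functions they can output admits no useful uniform generalization bound. Theorems 1 and 2 show that they nevertheless use little more path norm than the labels require. For smooth targets the required norm is small enough to determine the function away from the sample. This accounts, in these two models, for both halves of the observation of Zhang et al. [2017].

Theorem 4 shows that the explanation depends on adapting the features. Its exponent of $K$ does not deteriorate with the dimension. A method with a fixed kernel outputs a function in a $K$-dimensional space determined by the inputs. For uniform $P$, its worst-case mean squared error on $\mathcal F_1$ is at least of order $K^{-3/d}$, by the bounds on Kolmogorov widths of Siegel and Xu [2024].

## 7 Conclusions

When spare neurons are available, unregularized Gradient Descent on both layers finds an interpolant of nearly minimal path norm. Such an interpolant learns smooth functions at nearly the optimal rate.

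The results have limits. At $\delta=0$ we disprove economy, but we do not decide the approximation property. We do not prove the conjecture of Maennel et al. [2018] that $O(K)$ additions give an exact fit. Our error bounds are not uniform in $x$. Finally, a net of directions has size polynomial in $K$ only when $d$ is fixed, so Theorem 4 is a statement about sample size and not about running time.

## 8 Appendix A: Proof of theorems 1 and 2

### 8.1 The cost of reducing the loss

Write $\gamma=\gamma(r)$, $L_0=\frac12\|y\|^2$ and $\ell=\log(L_0/L)$.

**Lemma 1:**
At almost every time of a training phase,

$$\frac{d}{dt}M^2\le\frac{B^2}{4\delta^2}\,\dot\ell,\qquad |\theta||\dot\theta|\le-\frac\Lambda\delta\,\frac d{dt}\|r\| .$$

*Proof.* By (2), (3) and the inequality of arithmetic and geometric means,

$$\dot M=2\langle r,y\rangle-4L\le2B\gamma-4L\le\frac{B^2\gamma^2}{4L}.$$

The network is not stalled, so $r\neq0$ and $|\dot\theta|\ge\delta|\theta|\gamma$. Hence $\dot\ell=|\dot\theta|^2/L\ge2\delta^2M\gamma^2/L$. Multiplying the bound on $\dot M$ by $2M$ gives the first claim. For the second,

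$$|\theta||\dot\theta|\le\frac{|\dot\theta|^2}{\delta\gamma}=-\frac{\|r\|}{\delta\gamma}\frac d{dt}\|r\|,$$

and $\|r\|\le\Lambda\gamma$. ∎

**Lemma 2:**
Suppose a neuron of path norm $m$ is added, and let primes denote values after the addition. Then

$$2L\le(B+\delta M)\gamma,\qquad L-L'\ge m\gamma/2 . \tag{7}$$

Consequently

$$m\le(B+\delta M)(\ell'-\ell),\qquad m\le\frac\Lambda\delta\big(\|r\|-\|r'\|\big).$$

*Proof.* The network is stalled before the addition. Apply (2) to the shortest $\zeta\in V(\theta)$ to get

$$2|\langle r,f\rangle|\le|\theta|\,v(\theta)\le2\delta M\gamma .$$

Thus $2L=\langle r,y\rangle-\langle r,f\rangle\le(B+\delta M)\gamma$. Since $m\le\gamma$ and $\|\phi_u\|\le1$,

$$L-L'=m\gamma-\tfrac12m^2\|\phi_u\|^2\ge m\gamma/2.$$

This proves (7). It follows that

$$\ell'-\ell\ge\frac{L-L'}L\ge\frac{m\gamma}{2L}\ge\frac m{B+\delta M}.$$

Finally, $L-L'\le\|r\|(\|r\|-\|r'\|)$ gives $m\le2\Lambda(\|r\|-\|r'\|)$, and $2\le1/\delta$. ∎

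**Lemma 3:**
Whenever $L>0$, the quantity $X=\delta M/B$ satisfies

$$X\le\Phi(\ell):=e^{\delta\ell}\big(1+\tfrac12\sqrt\ell\big)-1 .$$

*Proof.* Both sides start at zero, and $\ell$ never decreases.

In a training phase, Lemma 1 gives $\frac d{dt}X^2\le\dot\ell/4$. We have $\Phi\ge\frac12\sqrt\ell$ and $\Phi'\ge1/(4\sqrt\ell)$, so $(\Phi^2)'\ge\frac14$. The inequality is therefore preserved.

At an addition, Lemma 2 gives $1+X'\le(1+X)e^{\delta(\ell'-\ell)}$. The quantity $1+\Phi$ grows by at least this factor. ∎

### 8.2 Convergence

If infinitely many neurons are added, (7) gives $\sum_n\mu(\gamma_n)\gamma_n\le2L_0$. Since $\mu$ is positive and nondecreasing, $\gamma_n\to0$. Then $r\to0$ by (3) and the monotonicity of the loss.

Otherwise, either the process stops with $r=0$ or its last phase is infinite. After the first addition, $M\ge\|f\|\ge\|y\|-\|r\|\ge c$ for some $c>0$. In an infinite phase we therefore have

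$$\dot L\le-2\delta^2M\gamma^2\le-4c\delta^2\Lambda^{-2}L,$$

so again $r\to0$.

During training, $\sup_{\mathbb B}|\dot f|\le|\theta||\dot\theta|$ and $|\dot M|\le|\theta||\dot\theta|$. An addition changes both $f$ and $M$ by at most $m$. Summing the last inequalities of Lemmas 1 and 2 shows that, from any state with residual $r$,

$$\text{the remaining total variation of $f$ in the uniform norm, and that of $M$, are at most }\Lambda\|r\|/\delta. \tag{8}$$

Thus $f$ converges uniformly to an interpolant.

### 8.3 The upper bounds of Theorem 1

Consider the first state with $\|r\|\le\|y\|/\Lambda$. Before it we have $\ell\le2\log\Lambda$, so Lemma 3 gives $M\le(B/\delta)\Phi(2\log\Lambda)$. If this state is reached by an addition, that addition costs at most $\gamma\le\|y\|\le B$. By (8), everything afterwards costs at most $\|y\|/\delta\le B/\delta$. Hence at all times

$$M\le\frac B\delta\Big[\Lambda^{2\delta}\Big(1+\sqrt{\tfrac12\log\Lambda}\Big)+\delta\Big]\le\bar M .$$

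The last step uses $1+\sqrt{t/2}\le\sqrt{3/2}\,\sqrt{1+t}$ and $\delta\le\frac12$.

For $\mu(t)=\lambda^2t$, each addition lowers $L$ by at least $\lambda^2\gamma^2/2$. By (7), it raises $1/L$ by at least $2\lambda^2/(B+\delta\bar M)^2$. By (3), it multiplies $L$ by at most $1-\lambda^2/\Lambda^2$. These give the two bounds on the loss.

For the variant with a net, note that $\|\phi_u-\phi_{u'}\|\le|u-u'|$. If $\tau\langle r,\phi_u\rangle=\gamma(r)$ and $|u-u'|\le1/(2\Lambda)$, then

$$\tau\langle r,\phi_{u'}\rangle\ge\gamma(r)-\frac{\|r\|}{2\Lambda}\ge\frac{\gamma(r)}2 . \tag{9}$$

So the maximum over the net satisfies (3) with $2B$ and $2\Lambda$. The proofs above use no other property of $B$ and $\Lambda$.

### 8.4 The lower bound of Theorem 1

Take the data of Section 3, numbered in the order given. The labels are positive and the $\bar x_k$ have nonnegative inner products. Among the vectors $\sum_{k\in S}y_k\bar x_k$, the one with $S=\{1,2,3\}$ is therefore strictly the longest. The first neuron points in its direction, which is $(0,e,2)$. It has $a>0$ and is active on all three points.

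While all three points are active, (1) is a smooth equation. By symmetry $r_1=r_3$, and

$$\dot w=aD,\qquad D=\frac1{3\sqrt2}\,(0,\ er_2,\ 2r_1+r_2).$$

Thus $6\langle D,\bar x_1\rangle=2r_1+r_2$ and $6\langle D,\bar x_2\rangle=2r_1+(1+e^2)r_2$. The loss is below $L_0$, so $2r_1^2+r_2^2<6$ and $a$ cannot vanish.

Suppose some $\langle w,\bar x_k\rangle$ reaches zero for the first time. If $k=1$ or $3$, then $r_1=1$ and $|r_2|<2$. If $k=2$, then $r_2=2$ and $|r_1|<1$. In both cases $\langle D,\bar x_k\rangle>0$, which is impossible when zero is reached from above. So all three points stay active.

The formula for $D$ gives $\gamma\le\max_k|r_k|\le3\sqrt2\,|D|/e$. Hence

$$v(\theta)\ge|a||D|\ge\frac e6\,|\theta|\gamma .$$

For $\delta<e/6$ the network never stalls while $r\ne0$. By Section 8.2 the single neuron converges to an interpolant, and the trajectory for $\delta=0$ is the same. Since the $\bar x_k$ are linearly independent, $aw\to\sqrt2\,(0,1/e,1)$. The final path norm exceeds $\sqrt2/e$, whereas $B\le4\sqrt2$. Taking $e=7\delta$ completes the proof of Theorem 1. ∎

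### 8.5 Proof of Theorem 2

An anchored neuron obeys $\dot a=b\langle r,\phi_u\rangle$ and $\dot b=a\langle r,\phi_u\rangle$. The identities for $\dot M$ and $\dot L$ in (2) remain valid.

Put $R(t)=\int_0^tr\,dt'$. If an anchored neuron has sign $\tau$, its path norm at time $t$ is

$$b(0)^2\exp\big(2\tau\langle R,\phi_u\rangle\big). \tag{10}$$

Apply (9) to $R$. Some anchored neuron has $\tau\langle R,\phi_u\rangle\ge\gamma(R)/2$. Its path norm is at most $M$, so

$$\gamma(R)\le\log(M/\lambda^2).$$

Now integrate $\dot M=2\langle r,y\rangle-4L$ and use (3):

$$M(t)\le M(0)+2\langle R,y\rangle\le B+2B\log(M(t)/\lambda^2).$$

Since $\log(M/4B)\le M/(4B)-1$, the right side is at most $M(t)/2+2B\log(4B/\lambda^2)$. This proves the bound on $M$.

It follows that $\|R\|\le\Lambda\gamma(R)$ is bounded. By (10), all anchored neurons satisfy $b^2\ge c$ for some $c>0$. Applying (9) to $r$ and using the equation for $\dot a$ gives

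$$-\dot L\ge c\,\gamma(r)^2/4\ge cL/(2\Lambda^2).$$

So $r$ decays exponentially. Since $|\dot\theta|\le|\theta|\|r\|$ and $\theta$ is bounded, the weights converge. ∎

## 9 Appendix B: Proof of theorems 3 and 4

Put $q=(d+3)/2$ and $p=d/q<2$. Until Section 9.4, constants may depend on $d,s,\bar p,\eta$.

### 9.1 The cost of interpolating a smooth function

**Lemma 4:**
If the inputs have mutual distances at least $\Delta$, then $\Lambda\le13\sqrt d\,K^2/\Delta$.

*Proof.* For a uniformly random unit vector $\omega\in\mathbb R^d$ and a fixed unit vector $z$, the probability that $|\langle\omega,z\rangle|<t$ is at most $t\sqrt d$. Fix $k$ and put $t=\Delta/(K\sqrt d)\le1$. By a union bound, some $\omega$ has $|\langle\omega,x_j-x_k\rangle|\ge t$ for all $j\ne k$.

With $\alpha=\langle\omega,x-x_k\rangle$, consider the hat function

$$\frac{\rho(\alpha+t)-2\rho(\alpha)+\rho(\alpha-t)}t . \tag{11}$$

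It equals 1 at $x_k$ and 0 at the other inputs. Its path norm is at most $4\sqrt{10}/t\le13/t$. Pairing it with $r$ gives $|r_k|/K\le13\gamma(r)/t$, and $\|r\|\le\max_k|r_k|$. ∎

The next embedding is known [Mao et al., 2024]. We include its short proof.

**Lemma 5:**
A real Schwartz function $F$ on $\mathbb R^d$ belongs, on $\mathbb B$, to $\mathcal F_M$ with $M=C\|F\|_{H^q}$.

*Proof.* Fourier inversion in polar coordinates gives

$$F(x)=c\int_{|\omega|=1}g_\omega(\langle\omega,x\rangle)\,d\omega,\qquad g_\omega(t)=\int_{\mathbb R}\hat F(\nu\omega)|\nu|^{d-1}e^{i\nu t}\,d\nu .$$

By Plancherel's theorem,

$$\int\|g_\omega\|_{H^2(\mathbb R)}^2\,d\omega=C\int|\hat F(\xi)|^2|\xi|^{d-1}(1+|\xi|^2)^2\,d\xi\le C\|F\|_{H^q}^2 .$$

For $|t|\le1$,

$$g(t)=g(-1)+g'(-1)\rho(t+1)+\int_{-1}^1g''(b)\rho(t-b)\,db.$$

Constants are single neurons, so this is a mixture of neurons with path norm at most $C\|g\|_{H^2}$. Integrate over $\omega$ and apply Cauchy–Schwarz. ∎

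**Lemma 6:**
In the setting of Theorem 3 put $h=(K\log K)^{-1/d}$. For large $K$, with probability at least $1-\eta/2$, we have $\Lambda\le K^6$ and, for all admissible labels,

$$B\le\bar B:=C\,h^{-q}\,(h^s\log K+\sigma).$$

*Proof.* Two inputs are closer than $K^{-3}$ with probability at most $CK^{2-3d}\le C/K$. We exclude this event. Lemma 4 then gives $\Lambda\le K^6$ for large $K$.

*The smooth part.* Multiply $f^*$ by a smooth cutoff equal to 1 on $\mathbb B$, and take the Littlewood–Paley decomposition $\sum_{j\ge0}f_j$ of the product. The $f_j$ are Schwartz functions with frequencies at most $2^{j+1}$, and $\|f_j\|_\infty+\|f_j\|_{L^2}\le C2^{-js}$. So $F_0=\sum_{2^j\le1/h}f_j$ satisfies

$$\|F_0\|_{H^q}\le Ch^{s-q}\log K,\qquad \sup_{\mathbb B}|F_0-f^*|\le Ch^s .$$

By Lemma 5, $F_0$ has an admissible cost. The remaining values $e_k=y_k-F_0(x_k)$ are bounded by $E:=Ch^s+\sigma$. It suffices to interpolate them at cost $CEh^{-q}$.

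*The correction for $d=1$.* Use the hats (11), with $t$ the smaller of 1 and the distance from $x_k$ to its nearest neighbour. Their total cost is at most

$$13E\sum_k\Big(1+\sum_{j\ne k}\frac1{\max(|x_j-x_k|,K^{-3})}\Big).$$

The sum has expectation at most $CK^2\log K\le Ch^{-2}$. Since $q=2$, Markov's inequality finishes this case.

*The correction for $d\ge2$.* Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Put $J_k=\{j\ne k:|x_j-x_k|<h\}$ and

$$\psi_k(x)=\chi\Big(\frac{x-x_k}h\Big)\prod_{j\in J_k}\frac{\langle x-x_j,\,x_k-x_j\rangle}{|x_k-x_j|^2}.$$

Then $\psi_k$ equals 1 at $x_k$ and 0 at the other inputs. So $F_1=\sum_ke_k\psi_k$ interpolates the $e_k$.

Let $N=\lceil q\rceil$. In the variable $(x-x_k)/h$, the factor indexed by $j$ has $C^N$ norm at most $C_0h/|x_j-x_k|$ on the unit ball. Here we use the submultiplicative norm $\sum_{|\alpha|\le N}\|\partial^\alpha\cdot\|_\infty/\alpha!$. Therefore, for $|\alpha|\le N$,

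$$|\partial^\alpha\psi_k|\le Ch^{-|\alpha|}W_k,\qquad W_k:=\prod_{j\in J_k}\frac{C_0h}{\max(|x_j-x_k|,K^{-3})}.$$

Conditionally on $x_k$ the other inputs are independent. Since $d\ge2$,

$$\mathbb E\,W_k^2\le\Big(1+\bar p\int_{|z|<h}\frac{C_0^2h^2\,dz}{\max(|z|,K^{-3})^2}\Big)^{K}\le(1+Ch^d\log K)^K\le C .$$

By Markov's inequality, $\sum_kW_k^2\le CK$ with probability at least $1-\eta/4$.

Next cover $\mathbb B$ by $O(K\log K)$ grid cubes of side $h$. For large $K$, a given cube contains at least $\log K$ inputs with probability at most $(\bar p/\log K)^{\log K}$. So, with probability tending to one, each point lies in at most $C\log K$ of the supports of the $\psi_k$. On these events Cauchy–Schwarz gives

$$\|\partial^\alpha F_1\|_{L^2}^2\le C\log K\cdot E^2h^{d-2|\alpha|}\sum_kW_k^2\le CE^2h^{-2|\alpha|}.$$

Hence

$$\|F_1\|_{H^q}\le\|F_1\|_{L^2}^{1-q/N}\|F_1\|_{H^N}^{q/N}\le CEh^{-q},$$

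and Lemma 5 applies. All the events used depend only on the inputs. ∎

### 9.2 From the sample to new inputs

Let $H(\epsilon)$ be the logarithm of the least size of an $\epsilon$-net of $\mathcal F_1$ in the uniform norm. The following is the usual covering argument for learning from interpolation; compare Anthony and Bartlett [2000].

**Lemma 7:**
Fix $M>0$ and $\sigma\ge0$. With probability at least $1-\eta/2$, every $f\in\mathcal F_M$ with $\max_k|f(x_k)-f^*(x_k)|\le\sigma$ satisfies, for all integers $j\ge0$,

$$P\big(|f-f^*|>\sigma+2^{1-j}M\big)\le\pi_j:=\frac{H(2^{-j})+\log(2^{j+2}/\eta)}K .$$

*Proof.* Fix $j$, put $t=2^{-j}M$, and take a smallest $t$-net of $\mathcal F_M$. For each $g$ in the net let $S_g=\{|g-f^*|>\sigma+t\}$. The probability that some $S_g$ with $P(S_g)>\pi_j$ contains no input is at most

$$e^{H(2^{-j})-K\pi_j}=\eta\,2^{-j-2}.$$

Exclude these events for all $j$. If $g$ is within $t$ of $f$, then $S_g$ contains no input, and it contains $\{|f-f^*|>\sigma+2t\}$. ∎

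### 9.3 Proof of Theorem 3

We use the following theorem of Siegel [2025], which completes work of Matoušek [1996] and others. For every probability measure $\nu$ on the unit sphere of $\mathbb R^{d+1}$ and every $n\ge1$, there are vectors $v_1,\dots,v_n$ with

$$\sup_{|z|\le1}\Big|\int|\langle u,z\rangle|\,d\nu(u)-\sum_{i=1}^n|\langle v_i,z\rangle|\Big|\le C_d\,n^{-(d+3)/(2d)} .$$

These vectors necessarily have norm at most $1+C_d$.

Since $\rho(t)=(t+|t|)/2$, a network of path norm at most 1 is a linear function of $\bar x$ plus a difference of two such integrals, each of mass at most 1. Apply the theorem with $n=\lceil C\epsilon^{-p}\rceil$ and round all vectors to precision $\epsilon/(Cn)$. This gives

$$H(\epsilon)\le C\epsilon^{-p}\log(2/\epsilon)\qquad(0<\epsilon\le1).$$

Take the events of Lemma 6 and of Lemma 7 with $M=A\bar B$. We may assume $\bar B\ge1$. Every $A$-economical interpolant $f$ lies in $\mathcal F_M$. We claim that

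$$P\big(|f-f^*|>\sigma+t\big)\le C\Big(\frac Mt\Big)^p\frac{\log K}K\qquad\text{for all }t>0 . \tag{12}$$

For $t>2M$ the left side is zero, because $|f|\le M$ and $|f^*|\le1\le M$. For $(M/t)^p\ge K$ the bound is trivial. Otherwise choose $j\ge0$ with $2^{1-j}M\le t<2^{2-j}M$. Then $j\le C\log K$, and Lemma 7 gives (12).

Since $1/p=q/d\le2$,

$$M\Big(\frac{\log K}K\Big)^{1/p}=CA(\log K)^{2q/d}(h^s\log K+\sigma)\le CA(\log K)^5\big(K^{-s/d}+\sigma\big).$$

This proves (5).

For $\sigma=0$, integrate (12) against $2t\,dt$ over $(0,2M)$. As $p<2$, the mean squared error is at most $CM^2\log K/K$. Substituting $M=CA(K\log K)^{(q-s)/d}\log K$ gives (6). ∎

### 9.4 Proof of Theorem 4

Constants are now absolute. A network of path norm at most 1 is the mean of $\tau\rho(\langle u,\bar x\rangle)$ for a random sign $\tau$ and a random vector $u$ with $|u|\le1$. Following Maurey's argument, replace this mean by an average of $n$ independent copies. By symmetrization and the contraction inequality, the expected uniform error is at most $4/\sqrt n$. Rounding the $n$ vectors to a net of the unit ball gives

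$$H(\epsilon)\le Cd\,\epsilon^{-2}\log(2/\epsilon).$$

We have $B\le B^*$, so we may apply Lemma 7 with $M=AB^*$ and $\sigma=0$. For $M/\sqrt K\le t\le2M$ it gives

$$P(|f-f^*|>t)\le C\,\frac{M^2}{t^2}\,\frac{d\log(K/\eta)}K .$$

Integrate against $2t\,dt$. The range $t<M/\sqrt K$ contributes at most $M^2/K$, and $|f-f^*|\le2M$ everywhere. ∎
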